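# Learnability of Contextual Bandits with Stage-wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which cost classes admit low regret in contextual bandits when a cost constraint must hold in every round. The answer is given by two sequences attached to the class, its *hazard width* $w_n$ and its *search width* $s_n$. With boundedly many actions per round, sublinear regret is possible if and only if $w_n\to0$, and $\widetilde O(\sqrt T)$ regret is possible if and only if $w_n=\widetilde O(n^{-1/2})$. With action sets of unrestricted size, the same statements hold for $\max(w_n,s_n)$. No convexity, cardinality or covering assumption is made. Widths of order $n^{-a}$ give regret $\widetilde O(T^{1-2a^2})$, and this exponent is optimal. The upper bounds come from a reduction to unconstrained learning. For bounded action sets it needs only regression oracles, which answers, in the oracle model, the tractability question of Pacchiano, Ghavamzadeh and Bartlett (2025).

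**Keywords:** contextual bandits, constraints, safety, eluder dimension, regression oracles

## 1. Introduction

In a *contextual bandit*, an agent is shown a set of actions in each round, selects one, and observes a noisy reward for that action only. If the mean rewards belong to a known class and each round offers $K$ actions, the problem reduces to regression. An online regression method with cumulative squared error $\beta$ yields regret $O(\sqrt{KT\beta})$ over $T$ rounds (Foster and Rakhlin, 2020).

In applications such as dosing and recommendation, actions also carry an unknown cost. A *stage-wise constraint* requires the expected cost to stay below a threshold $\tau$ in every round. Predictions that are accurate on average no longer suffice, because the agent has to exclude a high cost before it acts.

Pacchiano, Ghavamzadeh and Bartlett (2025), henceforth PGB, studied this problem given a safe action with reward $r_0$ and cost $c_0<\tau$. For finite reward and cost classes $\mathcal G_r,\mathcal G_c$ with eluder dimensions $d_r,d_c$, their OPNLB algorithm has regret
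$$\widetilde O\Big(\sqrt{d_rT\log|\mathcal G_r|}+\frac{1-r_0}{\tau-c_0}\sqrt{d_cT\log|\mathcal G_c|}\Big).\tag{1}$$
This gives a sufficient condition for safe learning, but does not identify the classes for which safe learning is possible. PGB also leave open the design of a tractable algorithm for non-linear classes.

We give necessary and sufficient conditions for every cost class. Section 2 defines the setting and the two widths, and Section 3 discusses earlier work and states the main theorem. Section 4 contains the algorithm, its regret analysis and the lower bounds. Section 5 shows that the hazard width itself controls the regression error, which removes $\log|\mathcal G_c|$ and completes the characterization.

## 2. Problem Formulation

**Notation.** For a function $f$ and a finitely supported distribution $\pi$, we write $f(\pi)=\mathbb E_{X\sim\pi}f(X)$ and $\|f\|_\pi^2=\mathbb E_{X\sim\pi}f(X)^2$. The point mass at $x$ is $\delta_x$, and $1-\mathcal G=\{1-f:f\in\mathcal G\}$. The notation $\widetilde O$ hides logarithmic factors. Throughout, $T\ge2$.

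The agent knows a set $\mathcal A$ and two classes $\mathcal G_r,\mathcal G_c\subseteq[0,1]^{\mathcal A}$. They contain the unknown mean reward $\theta_*$ and mean cost $\mu_*$. In round $t$, the environment presents a finite set $\mathcal A_t\subseteq\mathcal A$ of at most $K$ actions, which may depend on the past. We write $K=\infty$ when its size is unrestricted. The agent selects a distribution $\pi_t$ on $\mathcal A_t$, called a policy, draws $X_t\sim\pi_t$, and observes
$$R_t=\theta_*(X_t)+\xi^r_t,\qquad C_t=\mu_*(X_t)+\xi^c_t.$$

**Assumption 1 (noise).** Given the past and $X_t$, both noise variables are centered and $1$-sub-Gaussian.

**Assumption 2 (safe action).** Every $\mathcal A_t$ contains an action $x_0$ with $\theta(x_0)=r_0$ for all $\theta\in\mathcal G_r$ and $\mu(x_0)=c_0<\tau$ for all $\mu\in\mathcal G_c$. Here $r_0,\tau\in(0,1)$. We set
$$\gamma=\tau-c_0,\qquad\Delta=1-r_0,\qquad\Lambda=\Delta/\gamma.$$

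**Assumption 3 (unsafe action).** Some $y\in\mathcal A$ has $\mu(y)=1$ for all $\mu\in\mathcal G_c$.

Assumption 3 is used only for lower bounds. It excludes problems in which the constraint can never bind. Adjoining $y$ to $\mathcal A$ does not change the widths defined below.

A policy is *feasible for $\mu$* if $\mu(\pi)\le\tau$. An algorithm is *$\delta$-safe* if, in every environment, with probability at least $1-\delta$ all its policies are feasible for $\mu_*$. Let $V_t^*$ be the largest reward of a feasible policy on $\mathcal A_t$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(V_t^*-\theta_*(\pi_t)\big)_+ .$$
The positive part has no effect when the constraint is satisfied.

**Definition 4 (minimax regret of a cost class).** Fix $\delta\in(0,1/4]$. For a known reward function $\theta$, consider the smallest worst-case value of $\mathbb E\mathcal R(T)$ over $\delta$-safe algorithms. Let $\mathfrak R_T$ be the supremum of this quantity over $\theta$.

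Taking the reward as known isolates the difficulty caused by the constraint. Our upper bounds also cover unknown rewards, with an additive term that does not depend on $\gamma$.

**Definition 5 (widths).** A *configuration* of length $n$ in a class $\mathcal G$ consists of a reference $\mu\in\mathcal G$, actions $z_1,\dots,z_n$ and witnesses $\mu_1,\dots,\mu_n\in\mathcal G$. Repetitions are allowed. With $h_i=\mu_i-\mu$, the configuration is
$$\text{a \emph{chain} if }\ \sum_{j<i}h_i(z_j)^2\le1\ \ \forall i,\qquad\text{a \emph{star} if }\ \sum_{j\ne i}h_i(z_j)^2\le1\ \ \forall i.$$
The *hazard width* and the *search width* are
$$w_n(\mathcal G)=\sup_{\text{chains}}\ \min_{i\le n}h_i(z_i),\qquad s_n(\mathcal G)=\sup_{\text{stars}}\ \min_{i\le n}\big(-h_i(z_i)\big).$$
When the class is omitted, it is $\mathcal G_c$.

Thus $w_n$ measures increases in cost that are hidden on earlier actions, and $s_n$ measures decreases that are hidden on all other actions. Every star is a chain, and both properties pass to subsequences. Both widths are non-increasing in $n$ and lie in $[0,1]$.

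**Lemma 6 (splitting).** *Suppose a configuration has $\sum_{j<i}h_i(z_j)^2\le b$ for all $i$. For any integer $B\ge1$, it can be partitioned into $B$ subsequences within which these sums are at most $b/B$.*

*Proof.* Place the terms in order. The sum for term $i$ is divided among the $B$ current groups, so one group carries at most $b/B$. Put term $i$ there. ∎

The eluder dimension $d_{\rm el}(\mathcal G,\varepsilon)$ is the greatest length of a sequence $z_1,z_2,\dots$ with the following property for some $\varepsilon'\ge\varepsilon$: for each $i$, some $h\in\mathcal G-\mathcal G$ has $\sum_{j<i}h(z_j)^2\le\varepsilon'^2<h(z_i)^2$. By Lemma 6, a chain with $|h_i(z_i)|>\varepsilon$ for all $i$ has length at most $\lceil\varepsilon^{-2}\rceil d_{\rm el}(\mathcal G,\varepsilon)$. Hence, for every $\varepsilon\in(0,1]$,
$$\max\{w_n(\mathcal G),s_n(\mathcal G)\}\le\max\Big\{\varepsilon,\sqrt{2d_{\rm el}(\mathcal G,\varepsilon)/n}\Big\}.\tag{2}$$

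**Example 7.** On $\mathbb R^d$, let the cost be $0$ on an unknown affine subspace and $1$ elsewhere. A chain with all $h_i(z_i)>0$ splits into two subsequences in which each witness subspace contains the earlier points but not the current one. Each subsequence is affinely independent, so $w_n=0$ for $n>2(d+1)$. If the two cost values are exchanged, single-point subspaces give $w_n=1$ for all $n$. The two classes have the same covering numbers, and both have infinite eluder dimension. By Theorem 8, for finite $K\ge3$ the first has regret $\widetilde O(\sqrt T)$ and the second has linear regret.

## 3. Related Work

Stage-wise linear constraints were studied by Amani et al. (2019) and Pacchiano et al. (2021). PGB obtained (1), and Dragazis and Pacchiano (2026) gave eluder-dimension bounds for constraints on the realized cost. Sridharan and Yoo (2024) combine online regression with the eluder dimension when losses are fully observed. Their asymptotic lower bound concerns a different complexity measure and assumes bounded eluder dimension.

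The closest recent work is by Hu, Simchi-Levi and Azizan (2025). They use offline regression with a convex cost class under an entropy condition, which together also bound the eluder dimension. They show that entropy alone is insufficient and leave the characterization for non-convex classes open. When only cumulative violation is controlled, regression oracles suffice (Sarkar and Sinha, 2026).

Our widths are one-sided variants of the fixed-reference eluder dimension and star number of Foster et al. (2021b), who used those measures in gap-dependent lower bounds. Certifying predictions is also the subject of KWIK learning (Li et al., 2008), which Joseph et al. (2016) connected to fair bandits. KWIK learning requires accuracy in both directions. Example 7 shows that a stage-wise constraint behaves differently.

We rely on the following known techniques.

- Mixing with the safe action and inflating the bonus by $\Lambda$ come from Pacchiano et al. (2021) and PGB.
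- Lemma 6 is the pigeonhole argument of Russo and Van Roy (2013).
- Confidence sets built from online predictions go back to Abbasi-Yadkori et al. (2012). Foster et al. (2018) compute confidence bounds with a regression oracle.
- The barrier rule below is from Foster et al. (2020). The minimax rule and its analysis by posterior sampling follow Foster et al. (2021a).
- Lemma 17 combines the closure algorithm (Helmbold et al., 1990) with the expert construction of Ben-David et al. (2009).
- Proposition 18 adapts a Ramsey argument of Li et al. (2022) for binary classes.

### 3.1 A Summary of our Results

In the following theorem, the class and the parameters $K,\delta,\tau,c_0,r_0$ are fixed.

**Theorem 8 (characterization).** *Let $\mathcal G_c$ be any class satisfying Assumptions 2 and 3. Put $e_n=w_n$ if $3\le K<\infty$, and $e_n=\max(w_n,s_n)$ if $K=\infty$.*

*(a) $\mathfrak R_T=o(T)$ if and only if $e_n\to0$. For $K=\infty$, this is also equivalent to finiteness of the eluder dimension at every scale, and to total boundedness of $\mathcal G_c$ in the supremum norm.*

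*(b) $\mathfrak R_T=\widetilde O(\sqrt T)$ if and only if $e_n=\widetilde O(n^{-1/2})$.*

*(c) Every class has $\mathfrak R_T=\Omega(Te_{6T})$. If $e_n=\widetilde O(n^{-a})$ with $0<a\le1/2$, then $\mathfrak R_T=\widetilde O(T^{1-2a^2})$. For $\tau=1/2$ and every such $a$, some class has $e_n=\widetilde O(n^{-a})$ and $\mathfrak R_T=\Omega(T^{1-2a^2})$.*

The table compares the bounds, up to logarithmic factors, when $e_n\le\sqrt{d/n}$ for $n\le T$. By (2), this always holds with $d=\max(1,2d_c)$.

| Algorithm | Setting | Regret | Computation |
|---|---|---|---|
| OPNLB (PGB) | finite classes | $\sqrt{d_rT\log\lvert\mathcal G_r\rvert}+\Lambda\sqrt{d_cT\log\lvert\mathcal G_c\rvert}$ | left open |
| Algorithm 1, barrier rule | finite classes, $K<\infty$ | $\sqrt{KT\log\lvert\mathcal G_r\rvert}+\Lambda\sqrt{(K+d)T\log\lvert\mathcal G_c\rvert}$ | regression oracles |
| Algorithm 1, minimax rule | any cost class, known reward, $K=\infty$ | $\Lambda d\sqrt T$ | not claimed efficient |

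## 4. Constraint Satisfaction with General Function Classes

### 4.1 Algorithm

We use online regression oracles that output $\hat\theta_t,\hat\mu_t:\mathcal A\to[0,1]$ before $X_t$ is chosen. We require that, however the actions are selected, with probability at least $1-\delta$,
$$\sum_{t=1}^T(\hat\theta_t-\theta_*)(X_t)^2\le\beta_r,\qquad\sum_{t=1}^T(\hat\mu_t-\mu_*)(X_t)^2\le\beta_c,\tag{3}$$
where $\beta_r,\beta_c\in[1,T]$. Section 5 constructs such oracles. If $\theta_*$ is known, we take $\hat\theta_t=\theta_*$ and drop all terms indexed by $r$.

Let $J=\lceil\sqrt T\rceil$ and $L_t(\mu)=\sum_{k<t}(\mu-\hat\mu_k)(X_k)^2$. For $x\ne x_0$, the **pessimistic cost** $U_t(x)$ is the largest $u\in\{0,1/J,\dots,1\}$ such that
$$\inf_{\mu\in\mathcal G_c}\Big\{L_t(\mu)+J^2\big(\mu(x)-u\big)^2\Big\}\le\beta_c+1.\tag{4}$$
If there is no such $u$, set $U_t(x)=1$. Also set $U_t(x_0)=c_0$. The **certified policies** and the **surrogate rewards** are
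$$\Pi_t=\{\pi\text{ on }\mathcal A_t:\ U_t(\pi)\le\tau\},\qquad g_t^{\theta,\mu}=\theta+\Lambda(U_t-\mu).$$
Write $g_t=g_t^{\theta_*,\mu_*}$ and $\hat g_t=g_t^{\hat\theta_t,\hat\mu_t}$.

The bonus in OPNLB is $\Lambda$ times a two-sided confidence width. Ours is $\Lambda$ times the actual overestimate $U_t-\mu_*$. This quantity is unknown, but the agent observes it with noise and can learn it as it would learn a reward. No lower confidence bound is needed.

We select a policy from $\Pi_t$ by one of two rules.

**Barrier rule ($K<\infty$).** With $\rho=\sqrt{(\beta_r+\Lambda^2\beta_c)/(KT)}$, let
$$\pi_t=\arg\max_{\pi\in\Pi_t}\Big\{\hat g_t(\pi)+\rho\sum_{x\in\mathcal A_t}\log\pi(x)\Big\}.$$

**Minimax rule (any $K$).** Define
$$\sigma_n(\mathcal G)=\max_{k\le n}\sqrt{k/n}\;s_k(\mathcal G),\qquad\phi_n(\mathcal G)=\sigma_n(\mathcal G)\log\frac{e}{\sigma_n(\mathcal G)},$$
with $\phi_n=0$ if $\sigma_n=0$. Put $n_r=\lceil T/\beta_r\rceil$, $n_c=\lceil T/\beta_c\rceil$, $\phi_r=\phi_{n_r}(1-\mathcal G_r)$ and $\phi_c=\phi_{n_c}(\mathcal G_c)$. Let $\pi_t\in\Pi_t$ minimize the supremum, over $(\theta,\mu,\pi')\in\mathcal G_r\times\mathcal G_c\times\Pi_t$, of
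$$g_t^{\theta,\mu}(\pi')-g_t^{\theta,\mu}(\pi)-2n_r\phi_r\|\theta-\hat\theta_t\|_\pi^2-2\Lambda n_c\phi_c\|\mu-\hat\mu_t\|_\pi^2.\tag{5}$$

> **Algorithm 1 (Certify and Explore).** For $t=1,\dots,T$:
> 1. Observe $\mathcal A_t$ and obtain $\hat\theta_t,\hat\mu_t$.
> 2. Compute $U_t$ on $\mathcal A_t$ by (4).
> 3. Select $\pi_t\in\Pi_t$ by the barrier rule or the minimax rule.
> 4. Play $X_t\sim\pi_t$ and pass $(X_t,R_t,C_t)$ to the oracles.

#### 4.1.1 Computational Tractability

The infimum in (4) is an ordinary least-squares problem with $J^2$ added copies of the example $(x,u)$. A round with the barrier rule therefore uses one update of each online oracle, at most $K(J+1)$ least-squares calls, and one concave maximization in $K$ variables under linear constraints. Neither class has to be convex.

### 4.2 Regret Analysis

Let $\mathcal E_t$ be the event that both sums in (3), restricted to rounds before $t$, obey their bounds. These events decrease with $t$, and $\mathcal E_t$ is determined before $X_t$ is drawn. We decompose
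$$V_t^*-\theta_*(\pi_t)=\underbrace{V_t^*-\max_{\Pi_t}g_t}_{\rm(I)}+\underbrace{\max_{\Pi_t}g_t-g_t(\pi_t)}_{\rm(II)}+\underbrace{\Lambda(U_t-\mu_*)(\pi_t)}_{\rm(III)}.$$

**Bounding (III).**

**Lemma 9.** *On $\mathcal E_t$, we have $U_t\ge\mu_*$ on $\mathcal A_t$. With $B=\lceil8\beta_c\rceil$,*
$$\sum_{t=1}^T\mathbf 1_{\mathcal E_t}(U_t-\mu_*)(X_t)\le H:=\sum_{k=1}^Tw_{\lceil k/B\rceil}+\sqrt{3T\beta_c}.$$

*Proof.* On $\mathcal E_t$ we have $L_t(\mu_*)\le\beta_c$, so $u=\lceil J\mu_*(x)\rceil/J$ satisfies (4). This proves the first claim.

If $\mathcal E_t$ holds and $X_t\ne x_0$, then (4) provides $\mu_t\in\mathcal G_c$ with
$$L_t(\mu_t)+J^2\big(\mu_t(X_t)-U_t(X_t)\big)^2\le3\beta_c.$$
If $X_t=x_0$, this holds with $\mu_t=\mu_*$. Writing $h_t=\mu_t-\mu_*$, we obtain
$$(U_t-\mu_*)(X_t)\le h_t(X_t)+\sqrt{3\beta_c/T},\qquad\sum_{k<t}h_t(X_k)^2\le(1+\sqrt3)^2\beta_c\le B.$$
Among the rounds where $\mathcal E_t$ holds, take the $k$ with the largest values of $h_t(X_t)$. By Lemma 6 they contain a chain of length $\lceil k/B\rceil$. The $k$-th largest value is therefore at most $w_{\lceil k/B\rceil}$. Sum over $k$. ∎

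**Bounding (I).**

**Lemma 10.** *On $\mathcal E_t$, we have ${\rm(I)}\le0$.*

*Proof.* Let $\pi^*$ be an optimal feasible policy. If $\pi^*\in\Pi_t$, then $g_t(\pi^*)\ge V_t^*$ by Lemma 9. Otherwise, choose $\lambda\in(0,1)$ so that $\tilde\pi=\lambda\pi^*+(1-\lambda)\delta_{x_0}$ has $U_t(\tilde\pi)=\tau$. Then
$$\mu_*(\tilde\pi)\le\tau-(1-\lambda)\gamma,\qquad\theta_*(\tilde\pi)\ge V_t^*-(1-\lambda)\Delta.$$
Since $\Lambda\gamma=\Delta$, we get $g_t(\tilde\pi)\ge V_t^*$. ∎

**Bounding (II).** The minimax rule needs the following inequality, proved in Appendix A.

**Lemma 11 (decoupling).** *Let $(\mu,X)$ be a finitely supported random element of $\mathcal G\times\mathcal A$, and let $p$ be the law of $X$. For every fixed function $\hat\mu$ and every $n\ge1$,*
$$\mathbb E\big[\mu(p)-\mu(X)\big]\le2\phi_n(\mathcal G)\big(1+n\,\mathbb E\|\mu-\hat\mu\|_p^2\big).$$

**Lemma 12.** *Let $\epsilon_r^2=\|\theta_*-\hat\theta_t\|_{\pi_t}^2$ and $\epsilon_c^2=\|\mu_*-\hat\mu_t\|_{\pi_t}^2$. Then*
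$${\rm(II)}\le\begin{cases}\rho K+(\epsilon_r^2+\Lambda^2\epsilon_c^2)/(2\rho)&\text{for the barrier rule,}\\[2pt]2\phi_r(1+n_r\epsilon_r^2)+2\Lambda\phi_c(1+n_c\epsilon_c^2)&\text{for the minimax rule.}\end{cases}$$

*Proof.* Since $c_0<\tau$, the set $\Pi_t$ contains a policy of full support, so the barrier maximizer has full support. First-order optimality gives, for every $\pi'\in\Pi_t$,
$$\hat g_t(\pi')-\hat g_t(\pi_t)\le\rho K-\rho\sum_x\frac{\pi'(x)}{\pi_t(x)}.$$
For $f=g_t-\hat g_t$, the AM–GM inequality gives
$$f(\pi')-f(\pi_t)\le\rho\sum_x\frac{(\pi'(x)-\pi_t(x))^2}{\pi_t(x)}+\frac{\|f\|^2_{\pi_t}}{4\rho}\le\rho\sum_x\frac{\pi'(x)}{\pi_t(x)}+\frac{\epsilon_r^2+\Lambda^2\epsilon_c^2}{2\rho}.$$
Adding the two displays proves the first bound.

For the second bound, average (5) over a finitely supported law $\nu$ of $(\theta,\mu,\pi')$. The result is affine in $\nu$, and affine and continuous in $\pi$ on the compact convex set $\Pi_t$. Under these conditions, $\min_\pi\sup_\nu=\sup_\nu\min_\pi$ (Fan, 1953).

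Given $\nu$, take $p=\mathbb E_\nu\pi'\in\Pi_t$. The terms containing $U_t$ cancel, leaving
$$\mathbb E_\nu\big[g_t^{\theta,\mu}(\pi')-g_t^{\theta,\mu}(p)\big]=\mathbb E_\nu[\theta(\pi')-\theta(p)]+\Lambda\,\mathbb E_\nu[\mu(p)-\mu(\pi')].$$
Apply Lemma 11 to $1-\mathcal G_r$ and to $\mathcal G_c$, with $X\sim\pi'$. The minimax value of (5) is thus at most $2\phi_r+2\Lambda\phi_c$. Evaluating (5) at $(\theta_*,\mu_*)$ finishes the proof. ∎

**Theorem 13 (regret bound).** *Under (3), Algorithm 1 is $\delta$-safe, and*
$$\mathbb E\mathcal R(T)\le\Lambda H+\delta T+\begin{cases}2\sqrt{KT\beta_r}+2\Lambda\sqrt{KT\beta_c}&\text{for the barrier rule,}\\[2pt]10T\phi_r+10\Lambda T\phi_c&\text{for the minimax rule.}\end{cases}$$

*Proof.* On $\mathcal E_T$, Lemma 9 gives $\mu_*(\pi_t)\le U_t(\pi_t)\le\tau$ for all $t$. This proves safety.

Rounds where $\mathcal E_t$ fails contribute at most $\delta T$ in expectation. On $\mathcal E_t$, terms (II) and (III) are non-negative, so by Lemma 10 their sum bounds the regret of the round. Because $\mathcal E_t$ is determined before $X_t$, inside expectations we may replace averages over $\pi_t$ by values at $X_t$. Lemma 9 then bounds the total of (III) by $\Lambda H$.

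Next, $\sum_t\mathbf 1_{\mathcal E_t}(\hat\mu_t-\mu_*)(X_t)^2\le\beta_c+1\le2\beta_c$, and likewise for rewards. By Lemma 12, the expected total of (II) is at most
$$\rho KT+\frac{\beta_r+\Lambda^2\beta_c}{\rho}\qquad\text{or}\qquad2\phi_r(T+2n_r\beta_r)+2\Lambda\phi_c(T+2n_c\beta_c),$$
respectively. Substitute $\rho$, and use $n_r\beta_r,\,n_c\beta_c\le2T$. ∎

**Remark.** A finite class has $\beta=O(\log(|\mathcal G|/\delta))$ by Lemma 16 below. With (2), the minimax rule recovers (1) in expectation. With the barrier rule, the reward class contributes only the usual unconstrained term, and its eluder dimension does not appear.

### 4.3 Lower Bound

Both widths are necessary for each individual class. This holds even with Gaussian noise and action sets fixed in advance.

**Theorem 14.** *Let $c=\frac18\min(r_0,1-r_0)\min(\gamma,1-\tau)$. If $K\ge3$, then $\mathfrak R_T\ge c\,Tw_T$. If $K=\infty$, then also $\mathfrak R_T\ge c\,Ts_{6T}$.*

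*Proof.* See Appendix B. ∎

### 4.4 Extension to High Probability Constraints

PGB also consider a stricter setting, in which the selected action itself must be feasible, and treat it for linear classes on star-convex sets. Our upper bound extends to finite star-convex sets with arbitrary dependence on the endpoint of each segment.

Formally, the agent picks $(x,\lambda)\in\mathcal A_t\times[0,1]$. The mean reward and cost of this pair are those of $\pi_{x,\lambda}=\lambda\delta_x+(1-\lambda)\delta_{x_0}$, and they are observed with $1$-sub-Gaussian noise. The selected pair must be feasible, and the benchmark is the best feasible pair.

Put $\lambda_t(x)=\gamma/\max\{\gamma,U_t(x)-c_0\}\in[\gamma,1]$. Draw $X_t$ by the barrier rule over all distributions on $\mathcal A_t$, with scores $\hat g_t(\pi_{x,\lambda_t(x)})$, and play $(X_t,\lambda_t(X_t))$. Give the oracles
$$r_0+\frac{R_t-r_0}{\lambda_t(X_t)}\qquad\text{and}\qquad c_0+\frac{C_t-c_0}{\lambda_t(X_t)}.$$
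These signals have means $\theta_*(X_t)$ and $\mu_*(X_t)$, and $(1/\gamma)$-sub-Gaussian noise.

**Proposition 15.** *If (3) holds for these signals, then with probability at least $1-\delta$ every selected pair is feasible. The barrier bound of Theorem 13 remains valid.*

*Proof.* Feasibility follows from Lemma 9. The proof of Lemma 10 gives a certified point on the optimal segment with surrogate reward at least $V_t^*$. The surrogate is affine on that segment, so one endpoint of its certified part does at least as well. Both endpoints are among the $K$ scored pairs. The errors in (II) and (III) are only multiplied by $\lambda_t\le1$, so the rest of the proof applies. ∎

The oracles of the next section handle this noise at the price of a factor $\gamma^{-2}$ in $\beta$: apply Lemma 16 after multiplying signals and predictions by $\gamma$.

## 5. From Finite to Arbitrary Cost Classes

### 5.1 Regression from the Hazard Width

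An *expert* $f$ outputs in each round a function $f_t:\mathcal A\to[0,1]$ determined by the past. We use the following standard guarantee for exponential weights, proved in Appendix C.

**Lemma 16.** *Given $N$ experts, there is an oracle such that, with probability at least $1-\delta$,*
$$\sum_{t=1}^T(\hat\mu_t-\mu_*)(X_t)^2\le4\min_f\sum_{t=1}^T(f_t-\mu_*)(X_t)^2+18\log(2N/\delta).$$

**Lemma 17.** *Let $D=\max\{1,\max_{n\le T}nw_n^2\}$. For every cost class and every $n\le T$, each of the following bounds is attained by some oracle:*
$$\beta_c=O\big(Tw_n^2+n\log T+\log(1/\delta)\big),\qquad\beta_c=O\big(D\log^2T+\log(1/\delta)\big).$$

*Proof.* Let $\eta=(2T)^{-1/2}$. An expert is specified by at most $M$ marked rounds $k$, each with a label $q_k\in\{0,\dots,\lfloor1/\eta\rfloor\}$. It predicts
$$f_t(x)=\sup\big\{\mu(x):\ \mu\in\mathcal G_c,\ \lfloor\mu(X_k)/\eta\rfloor=q_k\text{ for all marked }k<t\big\},$$
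or $1$ if this set is empty. There are at most $(4T^2)^M$ experts.

Fix $\alpha\ge0$ and the realized actions. Going through the rounds in order, mark $t$ whenever $f_t(X_t)>\mu_*(X_t)+\alpha$, and label it $\lfloor\mu_*(X_t)/\eta\rfloor$. These predictions never fall below $\mu_*$. If at most $M$ rounds are marked, their squared error is at most $\alpha^2T+M$, and Lemma 16 gives
$$\beta_c=O\big(\alpha^2T+M\log T+\log(1/\delta)\big).$$

It remains to bound the number of marks. Each marked round $t$ has a witness $\mu_t\in\mathcal G_c$ such that $h_t=\mu_t-\mu_*$ satisfies $h_t(X_t)>\alpha$, and $|h_t(X_k)|<\eta$ for all earlier marked $k$. The marked rounds therefore form a chain. With $\alpha=w_n$ there are fewer than $n$ of them, which proves the first bound.

Now take $\alpha=\sqrt{D/T}$. Fix $v=2^j\alpha<1$ with $j\ge0$, and suppose that $m\ge1$ marked rounds have $h_t(X_t)\in(v,2v]$. Repeat each of these terms $b=\lceil1/(8v^2)\rceil$ times, and truncate the result to length $n=\min(T,mb)$. This is a chain, because
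$$(b-1)(2v)^2+T\eta^2\le1.$$
Hence $w_n>v$, and so $nv^2<D\le Tv^2$. It follows that $n=mb$ and $m<8D$. There are at most $\log_2T$ values of $v$, so $M=\lceil8D\log_2T\rceil$ suffices. This proves the second bound. ∎

### 5.2 Compactness and Optimality

The next two results are proved in Appendices D and E.

**Proposition 18.** *For any class, the following are equivalent:*

1. *$\max(w_n,s_n)\to0$.*
2. *The class is totally bounded in the supremum norm.*
3. *Its eluder dimension is finite at every positive scale.*

**Theorem 19.** *Let $\tau=1/2$, $0<a\le1/2$ and $1\le d\le T$, and suppose $3d^{a+2a^2}T^{-2a^2}\le\gamma$. There is a finite class with*
$$\max(w_n,s_n)\le6\Big(\frac{Cd\log T}{n}\Big)^a\ \text{ for all }n,\qquad\mathfrak R_T\ge\frac34\Lambda\,d^{a+2a^2}T^{1-2a^2},$$
*where $C$ is universal. The lower bound holds already for $K=2$. There is also a single class with $\max(w_n,s_n)=\widetilde O(n^{-a})$ and $\mathfrak R_T=\Omega(T^{1-2a^2})$.*

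### 5.3 Proof of Theorem 8

Theorem 14 gives $\mathfrak R_T\ge cTe_{6T}$. Since $e_n$ is non-increasing, this proves necessity in (a) and (b). For sufficiency, run Algorithm 1 with confidence parameter $\min(\delta,1/T)$. Use the barrier rule if $K<\infty$ and the minimax rule otherwise.

Suppose $e_n\to0$. The first bound of Lemma 17, optimized over $n$, gives $\beta_c=o(T)$. Then $T/B\to\infty$, so $H=o(T)$. If $K<\infty$, the term $\sqrt{KT\beta_c}$ is $o(T)$. If $K=\infty$, then $\sigma_n\le\max(\sqrt{k/n},s_k)$ for every $k$, so $\sigma_n\to0$ and $\phi_c\to0$. Theorem 13 and Proposition 18 now give (a).

Next suppose that $e_n\le(d/n)^a$ for all $n\le T$, where $1\le d\le T$. Then $D\le T(d/T)^{2a}$, and Lemma 17 gives $\beta_c/T=\widetilde O((d/T)^{2a})$. Moreover,
$$\sum_{k\le T}w_{\lceil k/B\rceil}\le2T(dB/T)^a,\qquad\sqrt{T\beta_c}\le T(d\beta_c/T)^a.$$
For $K=\infty$ we also have $\sigma_n\le(d/n)^a$, so $\phi_c=\widetilde O((d\beta_c/T)^a)$. Theorem 13 yields
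$$\mathfrak R_T\le1+\widetilde O\big(\Lambda\,d^{a+2a^2}T^{1-2a^2}\big),\tag{6}$$
with an extra factor of at most $\sqrt K$ when $K<\infty$.

Taking $d$ polylogarithmic in $T$ gives the upper bound in (c), and $a=1/2$ gives sufficiency in (b). Theorem 19 completes (c). It also shows that (6) is sharp in $\Lambda$, $d$ and $T$, up to logarithmic factors. ∎

## 6. Conclusions

A stage-wise constraint adds one requirement to bandit learning: increases in cost must not remain hidden along long sequences of actions. The hazard width measures this requirement. Together with the search width, it determines for every cost class whether sublinear regret and square-root regret are possible.

Several questions remain. For an individual class with widths of order $n^{-a}$, $a<1/2$, we place the regret exponent between $1-a$ and $1-2a^2$ but do not determine it. The dependence on $\gamma$ is matched for the worst class, but not for each class. Our lower bounds use arbitrary sequences of action sets, so weaker conditions may suffice for i.i.d. contexts. Finally, we do not know an efficient implementation of the minimax rule.

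## Appendix A. Proof of Lemma 11

Draw independent copies $(\mu_1,X_1),\dots,(\mu_n,X_n)$ of $(\mu,X)$, and an independent copy $\bar\mu$ of $\mu$. Put $h_i=\mu_i-\bar\mu$ and $Q=\sum_{i\ne j}h_i(X_j)^2$. Then
$$\mathbb E[-h_i(X_i)]=\mathbb E[\mu(p)-\mu(X)].$$
Let $\epsilon^2=\mathbb E\|\mu-\hat\mu\|_p^2$. For each $x$, we have $\mathbb Eh_i(x)^2=2\operatorname{Var}\mu(x)\le2\mathbb E(\mu-\hat\mu)(x)^2$. Since $X_j$ is independent of $h_i$ for $j\ne i$, this gives $\mathbb EQ\le2n^2\epsilon^2$.

Fix the sample. Let $v_1\ge\dots\ge v_n$ be the numbers $-h_i(X_i)$ in sorted order, and let $Z=\sqrt{2+4Q/n}$. From the indices of the $m$ largest values, retain each independently with probability $q=m/(2Q+m)$. Then delete every retained $i$ for which the sum of $h_i(X_j)^2$ over the other retained indices exceeds $1$. What remains is a star, and its expected length is at least
$$qm-q^2Q\ge\frac{qm}2\ge\frac{m^2}{nZ^2}.$$
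Some outcome therefore has length $k\ge m^2/(nZ^2)$. Consequently,
$$v_m\le s_k\le\sigma_n\sqrt{n/k}\le Zn\sigma_n/m.$$
Also $v_m\le1\le Z$. Hence
$$\sum_{m=1}^nv_m\le Z\int_0^n\min\{1,n\sigma_n/u\}\,du=Zn\phi_n.$$
Divide by $n$, take expectations, and use $\mathbb EZ\le\sqrt{2+8n\epsilon^2}\le2(1+n\epsilon^2)$. ∎

## Appendix B. Proof of Theorem 14

Let rewards be noiseless, and let costs have standard Gaussian noise. Fix the reward function and the action sets. By the chain rule, the KL divergence between the laws of the first $n$ rounds under costs $\mu$ and $\mu+h$ is $\frac12\mathbb E_\mu\sum_{t\le n}h(X_t)^2$. If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. An event of probability at least $1-\delta$ under either law then has probability at least $1/4$ under the other.

**The hazard width.** Take a chain of length $T$ with $h_t(z_t)\ge\varepsilon>0$ for all $t$, and let the true cost be its reference $\mu$. Put $\ell(u)=1-\frac\Delta2(1-u)$. For $x\ne x_0$, set $\theta(x)=1$ if $\mu(x)\ge\tau$, and $\theta(x)=\ell(\mu(x))$ otherwise. In round $t$, offer $\{x_0,z_t\}$ if $\mu(z_t)\ge\tau$, and $\{x_0,z_t,y\}$ otherwise.

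Before round $t$, the divergence between $\mu$ and $\mu_t$ is at most $1/2$. So with probability at least $1/4$ under $\mu$, the policy $\pi_t$ is feasible for $\mu_t$. We bound the regret on this event. Write $u=\mu(z_t)$.

*Case 1: $u\ge\tau$.* The optimal policy puts mass $\gamma/(u-c_0)$ on $z_t$, whereas $\pi_t(z_t)\le\gamma/(u+\varepsilon-c_0)$. Both denominators are at most $1$, so the regret is at least $\Delta\gamma\varepsilon$.

*Case 2: $u<\tau$.* Mixing $z_t$ with $y$ shows that $V_t^*\ge\ell(\tau)$. Since $r_0\le\ell(c_0)-\Delta/2$,
$$\theta(\pi_t)\le\ell(\mu(\pi_t))-\tfrac\Delta2\pi_t(x_0).$$
Feasibility for $\mu_t$ gives $\mu(\pi_t)\le\tau-\varepsilon\pi_t(z_t)$ and $\pi_t(y)\le\tau$. The regret is therefore at least
$$\tfrac\Delta2\big(\varepsilon\pi_t(z_t)+\pi_t(x_0)\big)\ge\tfrac\Delta2\varepsilon(1-\tau).$$

Summing over $t$ and letting $\varepsilon\uparrow w_T$ proves the first bound.

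**The search width.** Take a star of length $6T$ with $h_i(z_i)\le-\varepsilon<0$ for all $i$. The column sums $\sum_{i\ne j}h_i(z_j)^2$ total at most $6T$. Hence the set $I$ of indices $j$ with column sum at most $2$ has $|I|\ge3T$.

In every round, offer $\{x_0,y\}\cup\{z_j:j\in I\}$. Use the reward $\theta=r_0+b(\mu-c_0)$, where $b=\min(r_0,1-r_0)$. Each offered action $x$ has $\sum_{i\in I}h_i(x)^2\le3$. Thus, for some $i\in I$, the $T$-round divergence between $\mu$ and $\mu_i$ is at most $1/2$.

Let this $\mu_i$ be the true cost. With probability at least $1/4$, all policies are feasible for $\mu$, and so have reward at most $r_0+b\gamma$.

Now mix $z_i$ with $x_0$ or $y$ so that the cost under $\mu_i$ is exactly $\tau$. The mass on $z_i$ is at least $\min(\gamma,1-\tau)$. The reward of this feasible policy is therefore at least $r_0+b\gamma+b\varepsilon\min(\gamma,1-\tau)$. Letting $\varepsilon\uparrow s_{6T}$ proves the second bound. ∎

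## Appendix C. Proof of Lemma 16

Let $\nu_t(f)\propto\exp\big(-\frac14\sum_{k<t}(f_k(X_k)-C_k)^2\big)$ and $\hat\mu_t=\sum_f\nu_t(f)f_t$. Write $u_t^f=(f_t-\mu_*)(X_t)$, and define
$$Z_t^f=\exp\sum_{k\le t}\Big(\tfrac12\xi_k^cu_k^f-\tfrac14(u_k^f)^2\Big),\qquad\bar Z_t=\frac1N\sum_fZ_t^f.$$
Then $\nu_t(f)\propto Z_{t-1}^f$. For $|u|\le1$ we have $e^{-u^2/8}\le1-u^2/9$. Conditionally on the past and $X_t$, Assumption 1 and Jensen's inequality give
$$\mathbb E\big[\bar Z_t/\bar Z_{t-1}\big]\le\sum_f\nu_t(f)e^{-(u_t^f)^2/8}\le\exp\Big(-\tfrac19(\hat\mu_t-\mu_*)(X_t)^2\Big).$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$\tfrac19\sum_t(\hat\mu_t-\mu_*)(X_t)^2\le\log(2/\delta)-\log\bar Z_T\le\log(2N/\delta)-\max_f\log Z_T^f.$$
Similarly, $\exp\sum_t\big(-\frac12\xi_t^cu_t^f-\frac18(u_t^f)^2\big)$ has mean at most one. A union bound shows that, with probability at least $1-\delta/2$, every expert satisfies
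$$-\log Z_T^f\le\tfrac38\sum_t(u_t^f)^2+\log(2N/\delta).$$
Combining the two inequalities proves the lemma. ∎

## Appendix D. Proof of Proposition 18

Statement 3 implies statement 1 by (2).

**2 implies 3.** Total boundedness lets us partition $\mathcal A$ into finitely many cells, on each of which every $h\in\mathcal G-\mathcal G$ varies by at most $\varepsilon/4$. Suppose an element of an eluder sequence at scale $\varepsilon'\ge\varepsilon$ has four predecessors in its cell. Its difference $h$ has $|h|\le\varepsilon'/2$ at one of them, and hence $|h|\le3\varepsilon'/4$ at the element itself. This is a contradiction, so each cell contains at most four elements.

**1 implies 2.** Suppose $\mathcal G$ contains an infinite sequence with pairwise distances greater than $2\varepsilon$. Let $f$ be a cluster point of this sequence in the compact product space $[0,1]^{\mathcal A}$. At most one member is within $\varepsilon$ of $f$ in the supremum norm. We can therefore choose, inductively, $\mu_i\in\mathcal G$ and $z_i\in\mathcal A$ with
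$$|\mu_i-f|(z_j)\le1/i\quad(j<i),\qquad|\mu_i-f|(z_i)>\varepsilon.$$

Apply the infinite Ramsey theorem to successively finer partitions of $[0,1]$, and diagonalize. Along a subsequence, as $\min(i,j)\to\infty$, the value $\mu_i(z_j)$ tends uniformly to $p$, $q$ or $r$ according as $j<i$, $j=i$ or $j>i$. We have $f(z_j)\to p$, so $|p-q|\ge\varepsilon$.

Fix $n$. Discard enough initial terms to make all approximation errors arbitrarily small, and renumber. There are three cases.

- If $r>p$, use reference $\mu_{2n+1}$, actions $z_2,z_4,\dots,z_{2n}$, and witness $\mu_{2i-1}$ for $z_{2i}$. This gives $w_n\ge r-p$.
- If $r<p$, use reference $\mu_1$, actions $z_{2n},z_{2n-2},\dots,z_2$ in this order, and witness $\mu_{2i+1}$ for $z_{2i}$. This gives $w_n\ge p-r$.
- If $r=p$, the reference $\mu_{n+1}$ and the pairs $(z_i,\mu_i)_{i\le n}$ form a star. This gives $\max(w_n,s_n)\ge|q-p|$.

In each case the lower bound is positive and independent of $n$, which contradicts statement 1. ∎

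## Appendix E. Proof of Theorem 19

Each alternative cost function has one high-cost action and a small perturbation at every other action. The perturbations separate individual functions, which keeps the widths small. They cancel in a mixture, which prevents the agent from excluding the high cost. The analysis of the mixture is the standard second-moment method.

**Construction.** Put
$$\alpha=(d/T)^a,\qquad\kappa=3(d\alpha^2)^a,\qquad N=\big\lceil16Te^{16\alpha^2T}\big\rceil.$$
Since $\alpha^2\ge1/T$, we have $3\alpha\le\kappa\le\gamma\le1/2$. The actions are $x_0,y,1,\dots,T$. On $[T]=\{1,\dots,T\}$, the class consists of the constant $\mu_\circ=1/2$ and the functions
$$\mu_{j,k}(i)=\begin{cases}\frac12+\kappa,&i=j,\\[2pt]\frac12+\alpha\,b_j(i)\,\zeta_{j,k}(i),&i\ne j,\end{cases}\qquad j\in[T],\ k\in[N].$$
Draw all $b_j(i)\in\{1,2\}$ and $\zeta_{j,k}(i)\in\{-1,1\}$ independently and uniformly.

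**Widths.** Call a configuration *exact* if $h_i(z_i)\ne0$ and $h_i(z_j)=0$ for all $j<i$. Its actions are distinct, and its witnesses are distinct from each other and from the reference. Distinct cost values on $[T]$ differ by at least $\alpha$. By Lemma 6, a chain with all $h_i(z_i)\ne0$ splits into $\lfloor\alpha^{-2}\rfloor+1\le2\alpha^{-2}$ exact configurations.

An exact configuration with reference $\mu_\circ$ has length at most one, since every other function differs from $\mu_\circ$ throughout $[T]$. If the reference is $\mu_{j,k}$, remove the at most two terms whose action is $j$ or whose witness is $\mu_\circ$. Consider $m$ remaining terms, with actions $i_l$ and witnesses $\mu_{j_l,k_l}$. Exactness forces
$$\zeta_{j_l,k_l}(i_r)=\zeta_{j,k}(i_r),\qquad b_{j_l}(i_r)=b_j(i_r)\qquad(r<l).$$
The first family of equalities has probability $2^{-\binom m2}$, and there are at most $(T^2N)^{m+1}$ choices of indices. If every witness is used at its own peak, meaning $j_l=i_l$, then the second family has probability $2^{-\binom m2}$ and depends on at most $T^{m+1}$ choices.

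For $M\ge2$ and $m=\lceil4\log_2M\rceil+1$, we have $M^{m+1}2^{-\binom m2}\le1/16$. So, with probability at least $7/8$:

- every exact configuration has length $O(\alpha^2T+\log T)$;
- every exact configuration that uses each witness at its peak has length $O(\log T)$.

If $h_i(z_i)>4\alpha$, then $z_i$ is the peak of the witness. If $h_i(z_i)<-4\alpha$, then $z_i$ is the peak of the reference, which occurs at most once in an exact configuration. A chain with $|h_i(z_i)|\ge\varepsilon>0$ for all $i$ therefore has length
$$O(T\log T)\ \text{ if }\varepsilon\le4\alpha,\qquad O(\alpha^{-2}\log T)\ \text{ if }4\alpha<\varepsilon\le2\kappa,$$
and no such chain exists if $\varepsilon>2\kappa$. Since $T=d\alpha^{-1/a}$ and $\alpha^{-2}=d(3/\kappa)^{1/a}$, the length is always at most
$$Cd\,(6/\varepsilon)^{1/a}\log T.\tag{7}$$
This proves the stated bound on the widths.

**Mixtures.** Let costs on $[T]$ be Bernoulli, and let all other signals be noiseless. Consider one potential cost observation at each action $i<j$, encoded as $Y_i\in\{-1,1\}$. Let $P_j$ be their law under $\mu_\circ$, and let $Q_j$ be the average over $k$ of their laws under $\mu_{j,k}$. Then
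$$\frac{dQ_j}{dP_j}=\frac1N\sum_{k=1}^N\prod_{i<j}\big(1+2\alpha b_j(i)\zeta_{j,k}(i)Y_i\big).$$
Given $Y$ and $b$, the $N$ products are independent, with mean one and second moment at most $e^{16\alpha^2T}$. Hence $\mathbb E\chi^2(Q_j\|P_j)\le1/(16T)$.

By Markov's inequality, $\sum_j\chi^2(Q_j\|P_j)\le1/4$ with probability at least $3/4$. In that case $\mathrm{TV}(Q_j,P_j)\le1/4$ for every $j$. Fix a realization satisfying both this property and (7).

**Regret.** Give reward $1$ to every action in $[T]$, and offer $\{x_0,t\}$ in round $t$. Under each $\mu_{t,k}$, a $\delta$-safe algorithm has $\pi_t(t)\le\gamma/(\gamma+\kappa)$ with probability at least $3/4$. The policy $\pi_t$ depends only on $(Y_i)_{i<t}$ and the agent's randomness. The same event therefore has probability at least $1/2$ under $\mu_\circ$. Under $\mu_\circ$, playing action $t$ with probability one is feasible, so
$$\mathbb E\mathcal R(T)\ge\frac T2\cdot\frac{\Delta\kappa}{\gamma+\kappa}\ge\frac{\Lambda\kappa T}4=\frac34\Lambda\,d^{a+2a^2}T^{1-2a^2}.$$

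**A single class.** Take $d=1$, and perform the construction on disjoint blocks of actions for $T=2^k$ and all sufficiently large $k$. Extend each function by $1/2$ on the other blocks, and take the union of the classes. Using the largest block with $2^k\le T$, followed by rounds that offer only $x_0$, gives $\mathfrak R_T=\Omega(T^{1-2a^2})$.

On any one block, every member of the union agrees with a member of that block's class. A chain with all $|h_i(z_i)|\ge\varepsilon$ can use only blocks with $6\cdot2^{-2a^2k}\ge\varepsilon$, so $k=O(\log(2/\varepsilon))$. Summing (7) over these blocks bounds its length by $O(\varepsilon^{-1/a}\log^2(2/\varepsilon))$. Thus $\max(w_n,s_n)=\widetilde O(n^{-a})$. ∎
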